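\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,times}

\newcommand{\EL}{\textbf{EL}}
\newcommand{\PLKw}{\textbf{PLKw}}
\newcommand{\PLKwK}{\textbf{PLKwK}}
\newcommand{\Dyn}{\textbf{PLKwAM}}
\newcommand{\Sta}{\ensuremath{\textbf{PLKw}^{+}}}
\newcommand{\SSta}{\ensuremath{\mathbb{PLKW}^{+}}}
\newcommand{\SDyn}{\ensuremath{\mathbb{PLKWAM}}}
\newcommand{\BP}{\textbf{P}}
\newcommand{\Ag}{\textbf{I}}
\newcommand{\Kw}{\mathit{Kw}}
\newcommand{\K}{K}
\newcommand{\hK}{\widehat{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
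\newtheorem{corollary}[theorem]{Corollary}

\title{Knowing Whether after Epistemic Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public announcements can be eliminated from the logic of knowing whether. We show that action models cannot, even for two agents with consistent and introspective beliefs, and we determine what they add. We work with finitely many agents and with finite action models without factual change. Over arbitrary Kripke models, these actions add exactly the power to apply `knowing that' to formulas that hold at every world without successors. The resulting language lies strictly between knowing whether logic and epistemic logic, and it has a bisimulation characterization. One action with three events generates it, whereas no finite set of static modal connectives does. We axiomatize the dynamic logic over all frames, and its static counterpart over several frame classes. Finally, we give a decidable criterion for an action model with knowing whether preconditions to be eliminable over all models.
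\end{abstract}

\section{Introduction}

In `Knowing whether' \cite{FWD13}, Fan, Wang and van Ditmarsch study the language \PLKw, whose only modality $\Kw_i\phi$ says that agent $i$ knows whether $\phi$. Two of their results are our starting point. The first is that, in the absence of reflexivity, \PLKw\ is weaker than the language \EL\ of knowing that: it cannot see past a world with a single successor. The second is that public announcements do not help, since a reduction axiom eliminates them. This leads to a question. Suppose that we may only ask whether an agent has an opinion, but that we may stage any epistemic action before asking. How much of the \emph{content} of her opinions can we recover?

Some of it can be recovered. Let Bill be certain, perhaps wrongly, of what the world is like. Then he has an opinion on whether Anne knows whether $p$, but no formula of \PLKw\ tells us which opinion. Now give Anne an opportunity to peek at $p$, in such a way that Bill cannot see if she takes it. If Bill believed that she already knew whether $p$, he still believes so. If he believed that she did not, he is now in doubt. Thus $\Kw_b\Kw_ap$ holds after the action exactly if $\K_b\Kw_ap$ held before it. On the other hand, if Bill believes it to be common knowledge that nobody is in doubt about any fact, then no action will turn out to reveal whether he believes $p$ or $\neg p$.

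We find the exact boundary between these two situations. Call a formula \emph{vacuous} if it holds at every world without successors; $\Kw_ap$ is vacuous and $p$ is not. Our main result is that adding the action models of \cite{BMS98} to \PLKw\ has the same effect as allowing $\K_i$ in front of vacuous formulas. Over arbitrary models, this gives a language strictly between \PLKw\ and \EL. A single action with three events generates it. Over transitive models it is also generated by the actions whose relations are all equivalences.

When a logic is not closed under an update, one usually adds a static operator that anticipates the update, such as relativized common knowledge \cite{BEK06} or conditional knowing value \cite{WF13}. Here this cannot be done without adding too much: over arbitrary models, no finite set of static modal connectives has the expressive power of the dynamic language. There is nevertheless a complete proof system with finitely many schemas, some of them with a decidable side condition.

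\medskip

Section~\ref{sec.logic} fixes the languages and their semantics, and Section~\ref{sec.expr} contains the results on expressivity. Section~\ref{sec.ax} gives the axiomatization over all frames, and Section~\ref{sec.ext} treats further frame classes. Section~\ref{sec.red} determines which action models can be eliminated. Section~\ref{sec.lit} relates the results to earlier work.

\section{Syntax and semantics of knowing whether with actions}\label{sec.logic}

Throughout, $\BP$ is a countably infinite set of variables and $\Ag$ is a finite non-empty set of agents. We define one large language and work with its fragments.

\begin{definition}[Languages]
Formulas are given by
\[ \phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Kw_i\phi\mid\K_i\phi\mid[\A,e]\phi \]
where $p\in\BP$, $i\in\Ag$, and $e$ is an event of an \emph{action model} $\A=\langle E,\{\to_i\mid i\in\Ag\},\pre\rangle$. Here $E$ is a finite set of events, each $\to_i$ is a relation on $E$, and each precondition $\pre(f)$ is a previously constructed formula. The language \Dyn\ omits $\K_i$, also inside preconditions. The language \PLKwK\ omits $[\A,e]$. Its fragments \PLKw\ and \EL\ omit $\K_i$ and $\Kw_i$, respectively.
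\end{definition}

We write $\hK_i$ for $\neg\K_i\neg$, and $[\A,e]_i\phi$ for $\bigwedge_{e\to_if}[\A,f]\phi$. The \emph{depth} of a \PLKwK\ formula is its greatest number of nested modalities.

\begin{definition}[Semantics]
A model $\M=\langle S,\{\to_i\mid i\in\Ag\},V\rangle$ is a Kripke model with arbitrary relations. The modal clauses are:
\[
\begin{array}{|lcl|}
\hline
\M,s\vDash\Kw_i\phi&\Leftrightarrow&\text{all $i$-successors of $s$ agree on }\phi\\
\M,s\vDash\K_i\phi&\Leftrightarrow&\text{all $i$-successors of $s$ satisfy }\phi\\
\M,s\vDash[\A,e]\phi&\Leftrightarrow&\M,s\vDash\pre(e)\text{ implies }\M\otimes\A,(s,e)\vDash\phi\\
\hline
\end{array}
\]
The worlds of $\M\otimes\A$ are the pairs $(s,e)$ such that $e$ is \emph{executable} at $s$, that is, $\M,s\vDash\pre(e)$. The pair $(s,e)$ has the valuation of $s$, and $(s,e)\to_i(t,f)$ iff $s\to_it$ and $e\to_if$.
\end{definition}

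We use two standard facts \cite{BMS98,DHK07}. First, $[\A,e]\K_i\phi\lra(\pre(e)\to\K_i[\A,e]_i\phi)$ is valid. Second, every formula is equivalent to one of \EL, and is therefore invariant under bisimulation.

As in \cite{FWD13}, $\mathcal K$ is the class of all models or frames, and $\mathcal D,\mathcal T,\mathcal B,4,5$ are the serial, reflexive, symmetric, transitive and Euclidean ones. We write $45$ and $\mathcal D45$ for the intersections. A class restricts only the model in which evaluation starts. We write $L\preceq L'$ if every formula of $L$ has an equivalent in $L'$ on the class at hand; $\equiv$ and $\prec$ are the associated equivalence and strict order.

\begin{definition}[Vacuous formulas and \Sta]
A \emph{dead end} is a world with no successor for any agent. A formula is \emph{vacuous} if it is true at every dead end of every model. The language \Sta\ consists of the \PLKwK\ formulas in which every $\K_i$ is applied to a vacuous formula.
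\end{definition}

The letters $\nu,\nu'$ always denote vacuous formulas. Vacuity is decidable, since only one-world models have to be inspected. For $\phi\in\PLKwK$, let $\phi^\circ$ result from replacing each maximal subformula of the form $\Kw_i\psi$ or $\K_i\psi$ by $\top$. Then $\phi$ is vacuous iff $\phi^\circ$ is a tautology. For example, $\K_b(q\lor\K_a\Kw_bp)$ is in \Sta, while $\K_bp$ and $\K_b\neg\Kw_ap$ are not.

\section{Expressivity}\label{sec.expr}

We first identify \Dyn\ with \Sta. We then locate this language between \PLKw\ and \EL, and ask which operators generate it.

\subsection{What actions add}

\begin{definition}[The fork]
The action model $\F$ has events $r,c,d$, all with precondition $\top$. For every agent $i$, its arrows are $r\to_ic$, $r\to_id$ and $c\to_ic$.
\end{definition}

\begin{lemma}\label{lem.fork}
If $\nu$ is vacuous, then $\vDash[\F,r]\Kw_i\nu\lra\K_i\nu$.
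\end{lemma}
\begin{proof}
Both sides hold at a world $s$ without $i$-successors. Otherwise the $i$-successors of $(s,r)$ are the worlds $(t,c)$ and $(t,d)$ with $s\to_it$. Each $(t,d)$ is a dead end and satisfies $\nu$. So the successors agree on $\nu$ iff every $(t,c)$ satisfies $\nu$. Finally, $(t,c)$ is bisimilar to $t$.
\end{proof}

\begin{proposition}\label{prop.red}
The following are valid, where $X=[\A,e]_i\phi$ and $Y=[\A,e]_i\neg\phi$. Moreover, $[\A,e]_i\nu$ and $X\lor Y$ are vacuous.
\[
\begin{array}{ll}
\mathtt{ATOP}&[\A,e]\top\lra\top\\
\mathtt{AATOM}&[\A,e]p\lra(\pre(e)\to p)\\
\mathtt{ANEG}&[\A,e]\neg\phi\lra(\pre(e)\to\neg[\A,e]\phi)\\
\mathtt{ACON}&[\A,e](\phi\land\psi)\lra[\A,e]\phi\land[\A,e]\psi\\
\mathtt{AK}&[\A,e]\K_i\nu\lra(\pre(e)\to\K_i[\A,e]_i\nu)\\
\mathtt{AKw}&[\A,e]\Kw_i\phi\lra\big(\pre(e)\to(\Kw_iX\lor\Kw_iY)\land\K_i(X\lor Y)\big)
\end{array}
\]
\end{proposition}
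\begin{proof}
Only $\mathtt{AKw}$ is not standard. Its left-hand side is equivalent to $\pre(e)\to\K_iX\lor\K_iY$, so we need
\[ \K_iX\lor\K_iY\ \lra\ (\Kw_iX\lor\Kw_iY)\land\K_i(X\lor Y). \]
Left-to-right is clear. For the converse, assume $\K_i(X\lor Y)$ and, by symmetry, $\Kw_iX$. Then $\K_iX$ or $\K_i\neg X$ holds, and the latter gives $\K_iY$.

Now let $t$ be a dead end. The worlds $(t,f)$ that exist are dead ends with one and the same valuation. They all satisfy $\nu$, and they agree on $\phi$. Hence $t$ satisfies $[\A,e]_i\nu$ and $X\lor Y$.
\end{proof}

The formula $X\lor Y$ says that the copies of a world made by the $i$-successors of $e$ agree on $\phi$. A public announcement makes at most one copy. In that case the last conjunct of $\mathtt{AKw}$ is trivially true, and what remains is the axiom $\mathtt{!Kw}$ of \cite{FWD13}.

\begin{theorem}\label{thm.main}
On the class of all models, the following are equally expressive, by effective translations: \Dyn, \Sta, and the extension of \PLKw\ with the single modality $[\F,r]$.
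\end{theorem}
\begin{proof}
Lemma~\ref{lem.fork} translates \Sta\ into the third language, which is part of \Dyn. We translate \Dyn\ into \Sta\ by induction on formulas, counting preconditions as subformulas. The only non-trivial case is $[\A,e]\psi$. By induction, all preconditions of $\A$ have equivalents in \Sta, and we may replace $\psi$ by a formula of \Sta.

We show by an inner induction on $\psi\in\Sta$ that $[\A,e]\psi$ has an equivalent in \Sta\ for every $e$. The first four equivalences of Proposition~\ref{prop.red} cover the propositional cases. Let $\psi=\Kw_i\phi$. By the inner hypothesis and $\mathtt{ANEG}$, the formulas $X$ and $Y$ have equivalents $X',Y'\in\Sta$. Since $X\lor Y$ is vacuous, so is $X'\lor Y'$. Hence $\K_i(X'\lor Y')\in\Sta$, and $\mathtt{AKw}$ gives the result. The case $\psi=\K_i\nu$ is the same, with $\mathtt{AK}$.
\end{proof}

\subsection{Between knowing whether and knowing that}

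The first item of the next lemma is the almost-definability schema of \cite{FWD14}.

\begin{lemma}\label{lem.ad}
The following are valid.
\begin{enumerate}
\item $\neg\Kw_i\chi\to(\K_i\phi\lra\Kw_i\phi\land\Kw_i(\chi\to\phi))$
\item $\hK_i\chi\to(\K_i\phi\lra\Kw_i\phi\land\K_i(\chi\to\phi))$
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $\K_i\phi$ implies both conjunctions. If $\Kw_i\phi$ holds and $\K_i\phi$ fails, then $\phi$ is false at all $i$-successors, so $\chi\to\phi$ agrees with $\neg\chi$ on them. In each item, the antecedent then refutes the last conjunct.
\end{proof}

Accordingly, we define a formula equivalent to $\theta\to\K_i\phi$ by
\[
\K_i^\theta\phi:=\begin{cases}
\theta\to\Kw_i\phi\land\Kw_i(\chi\to\phi)&\text{if }\theta=\neg\Kw_i\chi,\\
\theta\to\Kw_i\phi\land\K_i(\chi\to\phi)&\text{if }\theta=\hK_i\chi.
\end{cases}
\]

\begin{definition}[Traces of ignorance]
An \emph{$i_0$-trace} of \emph{length} $n+1$, where $n\ge0$, is a formula
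\[ \hK_{i_0}\cdots\hK_{i_{n-1}}\neg\Kw_{i_n}p. \]
It is \emph{alternating} if $i_k\neq i_{k+1}$ for all $k<n$. For finite $Q\subseteq\BP$, let $\Theta_i(k,Q)$ be the finite set of $i$-traces of length at most $k$ whose variable is in $Q$. Agent $i$ is \emph{settled} at $s$ if no $i$-trace is true at $s$.
\end{definition}

Traces are false at dead ends. Hence they belong to \Sta, and so does $\K_i^\theta\phi$ whenever $\theta$ is an $i$-trace and $\phi\in\Sta$. On transitive models, a trace implies the alternating trace obtained by merging equal neighbouring indices. This is because $\hK_j\hK_j\chi\to\hK_j\chi$ and $\hK_j\neg\Kw_jp\to\neg\Kw_jp$ are valid there.

\begin{lemma}\label{lem.trace}
Let $\phi\in\Sta$ have depth at most $k$ and variables in $Q$.
\begin{enumerate}
\item If $\phi$ is $\Kw_i\psi$ or $\K_i\psi$, and no member of $\Theta_i(k,Q)$ holds at $s$, then $s\vDash\phi$.
\item If no member of $\bigcup_j\Theta_j(k,Q)$ holds at $s$, then $s\vDash\phi\lra\phi^\circ$.
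\item If $\phi=\K_i\nu$, then $\phi$ is equivalent to $\bigwedge_{\theta\in\Theta_i(k,Q)}\K_i^\theta\nu$. On transitive models the conjunction may be restricted to alternating traces.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the first two items by induction on $k$. For each $k$, item 2 follows by applying item 1 to the maximal modal subformulas of $\phi$. In item 1 we have $k\geq1$, and no member of $\bigcup_j\Theta_j(k-1,Q)$ holds at an $i$-successor of $s$. By induction, $\psi$ agrees with $\psi^\circ$ at these successors. They agree with each other on $Q$, since $s\vDash\Kw_ip$ for $p\in Q$. Hence $s\vDash\Kw_i\psi$. If $\psi$ is vacuous, then $\psi^\circ$ is a tautology, and $s\vDash\K_i\psi$.

For item 3, the equivalence is clear at worlds where one of the $\theta$ holds. Elsewhere both sides are true, by item 1. The claim about transitive models follows from the remark before the lemma.
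\end{proof}

On reflexive models $\PLKw\equiv\EL$ \cite{FWD13}, so actions add nothing. The next proposition covers the other classes considered in that paper, together with $\mathcal D45$.

\begin{proposition}\label{prop.strict}
Let $\C$ be one of $\mathcal K,\mathcal D,\mathcal B,4,5,45,\mathcal D45$. If there is just one agent and $\C$ is $4$, $45$ or $\mathcal D45$, then $\PLKw\equiv\Dyn\prec\EL$ on $\C$. In all other cases, $\PLKw\prec\Dyn\prec\EL$ on $\C$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm.main} we may work with \Sta. In the models below, $p$ is true only at $u$, the other variables are false everywhere, and agents not mentioned have the identity relation. Let $o$ be the world of a one-world reflexive model in which all variables are false.

On $\{s,u\}$, let $\to_a$ be $\{(s,u),(u,u)\}$ or $\{(s,u),(u,s)\}$. The first model is in $\mathcal D45$ and the second is in $\mathcal B$. No trace holds in either, so $s$ and $o$ agree on \Sta\ by Lemma~\ref{lem.trace}. They disagree on $\K_a\neg p$. Hence $\Dyn\prec\EL$.

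Next consider the following models on $\{s,t,u\}$.
\[
\begin{array}{lll}
\M_1:&{\to_a}=\{(s,t)\}\cup\{t,u\}^2&\text{serial, Euclidean}\\
\M_2:&{\to_a}=\{(s,t),(t,s),(t,u),(u,t)\}&\text{symmetric}\\
\M_3:&{\to_a}=\{(s,s)\}\cup\{t,u\}^2,\quad{\to_b}=\{(s,t),(t,t),(u,u)\}&\mathcal D45
\end{array}
\]
In each of them $s$ has one successor per agent, so $s$ and $o$ agree on \PLKw. The \Sta\ formulas $\K_a\Kw_ap$ and $\K_b\Kw_ap$ hold at $o$. The first fails at $s$ in $\M_1$ and $\M_2$, and the second fails at $s$ in $\M_3$. This gives $\PLKw\prec\Dyn$ in the cases claimed.

With just one agent $a$, the only alternating traces are the formulas $\neg\Kw_ap$. On transitive models, Lemma~\ref{lem.trace}(3) then removes all occurrences of $\K_a$, innermost first.
\end{proof}

The action $\mathsf{Peek}$ of the introduction has three events, with preconditions $\top$, $p$ and $\neg p$. Agent $a$ tells them apart and the other agents do not. If $e$ is the first event, then $[\mathsf{Peek},e]\Kw_b\Kw_ap$ is equivalent to $\K_b\Kw_ap$. The model $\M_3\otimes\mathsf{Peek}$ is again in $\mathcal D45$. So the increase in expressivity does not depend on inconsistent beliefs.

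\begin{definition}[Lax bisimulation]
A relation $Z$ between two models is a \emph{lax bisimulation} if, whenever $sZs'$, the worlds $s$ and $s'$ have the same valuation, and for each agent $i$ at least one of the following holds:
\begin{itemize}
\item $i$ is settled both at $s$ and at $s'$;
\item every $i$-successor of $s$ is $Z$-related to an $i$-successor of $s'$, and conversely.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm.vb}
On the class of all models, a first-order formula $\alpha(x)$ is equivalent to a formula of \Dyn\ iff it is invariant under lax bisimulations.
\end{theorem}
\begin{proof}
Formulas of \Sta\ are invariant, by induction. For a modality of agent $i$, use Lemma~\ref{lem.trace}(1) under the first clause of the definition, and the usual argument under the second. By Theorem~\ref{thm.main}, formulas of \Dyn\ are invariant.

Conversely, let $\alpha$ be invariant. Every bisimulation is lax, and by van Benthem's theorem a bisimulation-invariant first-order formula is equivalent to a modal one \cite{BRV01}. So we may assume $\alpha\in\EL$, say of depth $m$ and with variables in $Q$. For \EL\ formulas of depth at most $k$, define $\tau_k$ by fixing $\top$ and the variables, commuting with the Booleans, and putting
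\[ \tau_k(\K_i\phi)=\bigwedge_{\theta\in\Theta_i(k,Q)}\K_i^\theta\,\tau_{k-1}(\phi). \]
The values of $\tau_k$ are \Sta\ formulas of depth at most $k$. We show that $\alpha$ is equivalent to $\tau_m(\alpha)$.

Unravelling a pointed model, cutting it at height $m$ and making the variables outside $Q$ false affects neither formula. So it suffices to compare them at the root of such a tree $T$. At a node of level $m-k$, agent $i$ is settled iff no member of $\Theta_i(k,Q)$ holds, since the other $i$-traces are false there anyway. Obtain $T'$ from $T$ by deleting the $i$-arrows out of every node at which $i$ is settled, for every $i$. The identity is a lax bisimulation between $T$ and $T'$.

At a node $t$ of level $m-k$, the formula $\tau_k(\K_i\phi)$ says that either $i$ is settled or all $i$-successors satisfy $\tau_{k-1}(\phi)$. By induction, $T,t\vDash\tau_k(\psi)$ iff $T',t\vDash\psi$, for all $\psi\in\EL$ of depth at most $k$. Thus $\tau_m(\alpha)$ holds at the root of $T$ iff $\alpha$ holds at the root of $T'$. By invariance, this is so iff $\alpha$ holds at the root of $T$.
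\end{proof}

\subsection{Generating the language}

A \emph{static connective} is a formula $\gamma(p_1,\dots,p_l)\in\PLKwK$, with all its variables displayed. For a set $\Gamma$ of these, $L(\Gamma)$ is the least set of formulas that contains $\top$ and the variables, is closed under the Booleans, and contains $\gamma(\phi_1,\dots,\phi_l)$ whenever $\gamma\in\Gamma$ and $\phi_1,\dots,\phi_l\in L(\Gamma)$. Both \PLKw\ and \EL\ have this form with $\Gamma$ finite.

\begin{theorem}\label{thm.nofinite}
Let $\C$ be $\mathcal K$ or $\mathcal D$, or, if there are at least two agents, one of $4,5,45,\mathcal D45$. There is no finite $\Gamma$ such that $L(\Gamma)\equiv\Dyn$ on $\C$.
\end{theorem}
\begin{proof}
Suppose that $\Gamma$ is finite and $L(\Gamma)\preceq\Dyn$ on $\C$. Choose $m\ge1$ such that every $\gamma\in\Gamma$ is equivalent on $\C$ to a \Sta\ formula of depth at most $m$.

Choose agents $i_0,\dots,i_m$, with neighbouring ones distinct if there are at least two agents. Take worlds $s_0,\dots,s_m,u$. Put $s_k\to_{i_k}s_{k+1}$ for $k<m$, and put all four $i_m$-arrows on $\{s_m,u\}$. Then, for every $j$, give a $j$-loop to each world that has no $j$-successor yet. This frame is serial. With at least two agents it is also transitive and Euclidean. So all models on it belong to $\C$.

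Worlds at distance less than $m$ from $s_0$ have one successor per agent. Hence no trace of length at most $m$ holds at $s_0$, under any valuation. By Lemma~\ref{lem.trace}(2), the value of each $\gamma\in\Gamma$ at $s_0$ depends only on the variables true at $s_0$.

Let $\M$ make $p$ true just at $u$, let $\M'$ make $p$ false everywhere, and let the other variables be false in both. Then $(\M,s_0)$ and $(\M',s_0)$ agree on $L(\Gamma)$, by induction. Indeed, to evaluate $\gamma(\phi_1,\dots,\phi_l)$ in either model, we evaluate $\gamma$ with each $p_k$ reinterpreted as the truth set of $\phi_k$. By the induction hypothesis, the two new valuations agree at $s_0$.

However, the trace $\hK_{i_0}\cdots\hK_{i_{m-1}}\neg\Kw_{i_m}p$ is true at $(\M,s_0)$ and false at $(\M',s_0)$. It is expressible in \Dyn, so $\Dyn\not\preceq L(\Gamma)$.
\end{proof}

The dead ends created by the fork may look artificial in a logic of belief. On transitive models, a cascade of possible peeks can take the place of the fork. Let $L_{\mathrm{eq}}$ be the fragment of \Dyn\ in which all relations of all action models are equivalences.

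\begin{theorem}\label{thm.s5}
On the class of transitive models, $L_{\mathrm{eq}}\equiv\Dyn$.
\end{theorem}
\begin{proof}
In this proof, `expressible' means equivalent on transitive models to a formula of $L_{\mathrm{eq}}$. We claim:
\begin{quote}
If $\hK_i\theta$ is an alternating trace and $\phi$ is expressible, then $\hK_i(\theta\land\phi)$ is expressible.
\end{quote}
It follows that every alternating $i$-trace $\eta$ is expressible, and that $\K_i^\eta$ preserves expressibility. For traces of length one this is immediate. The theorem then follows from Theorem~\ref{thm.main} and Lemma~\ref{lem.trace}(3), by induction on \Sta\ formulas.

We prove the claim by induction on the length of the trace. Let its agents be $i=i_0,i_1,\dots,i_n$, where $n\geq1$, and let its variable be $p$. Put $\theta_{n+1}=\chi_{n+1}=p$ and, for $k\leq n$,
\[ \theta_k=\hK_{i_k}\cdots\hK_{i_{n-1}}\neg\Kw_{i_n}p,\qquad\chi_k=\neg\Kw_{i_k}\chi_{k+1}. \]
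Thus $\theta=\theta_1$. By induction, $\theta_1,\dots,\theta_{n+1}$ and $\psi:=\theta_1\land\phi$ are expressible. Note that $\chi_k$ implies $\theta_k$, and that the projection from a product to the original model preserves arrows and valuations. So in any product,
\begin{equation}\label{eq.proj}
(v,x)\vDash\chi_k\quad\text{implies}\quad v\vDash\theta_k.
\end{equation}

Define an action model $\B$ as follows. It has events $f_0,\dots,f_{n+1}$ with precondition $\top$. For $1\le k\le n$ it also has events $g_k^+$ and $g_k^-$, with preconditions $\theta_{k+1}$ and $\neg\theta_{k+1}$. We add $\psi$ as a conjunct to the preconditions of $f_1,g_1^+,g_1^-$, and write all preconditions in $L_{\mathrm{eq}}$. For $k<n$, the set $\{f_k,f_{k+1},g_{k+1}^+,g_{k+1}^-\}$ is an equivalence class for $i_k$, and $\{f_n,f_{n+1}\}$ is a class for $i_n$. All other classes are singletons. As the trace is alternating, the classes of each agent are disjoint, and the $i_k$-classes of $g_k^+$ and $g_k^-$ are singletons.

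Let $G$ consist of the alternating traces in $\Theta_i(n,\{p\})$ and the formula $\neg\Kw_i[\B,f_0]\chi_1$. Suppose that no member of $G$ holds at a world $s$ of a transitive model. We show that
\begin{equation}\label{eq.casc}
s\vDash\hK_i\psi\lra[\B,f_0]\chi_0.
\end{equation}
If $s\nvDash\hK_i\psi$, then all $i$-successors of $(s,f_0)$ have the form $(v,f_0)$. They agree on $\chi_1$, since $s\vDash\Kw_i[\B,f_0]\chi_1$. So $(s,f_0)\nvDash\chi_0$.

If $s\vDash\hK_i\psi$, take a path $s=t_0\to_{i_0}t_1\to_{i_1}\cdots\to_{i_{n-1}}t_n$ with $t_1\vDash\psi$ and $t_n\vDash\neg\Kw_{i_n}p$. For $1\leq k<n$ we have $t_k\nvDash\theta_{k+1}$. Otherwise $s$ would satisfy an $i$-trace of length $n$ with variable $p$, and hence a member of $G$. So $(t_k,g_k^-)$ exists. By (\ref{eq.proj}) its $i_k$-successors all falsify $\chi_{k+1}$, and therefore it falsifies $\chi_k$. For $k=n$, one of $(t_n,g_n^+)$ and $(t_n,g_n^-)$ exists, and it falsifies $\chi_n$.

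On the other hand, $(t_n,f_n)\vDash\chi_n$, thanks to the event $f_{n+1}$. If $k\geq1$ and $(t_k,f_k)\vDash\chi_k$, then $(t_{k-1},f_{k-1})$ has two $i_{k-1}$-successors that disagree on $\chi_k$, so it satisfies $\chi_{k-1}$. Hence $(s,f_0)\vDash\chi_0$. This proves (\ref{eq.casc}).

It follows that on transitive models $\K_i\neg\psi$ is equivalent to
\[ \bigwedge_{\eta\in G}\K_i^\eta\neg\psi\ \land\ \Big(\bigvee G\lor\neg[\B,f_0]\chi_0\Big). \]
The traces in $G$ have length at most $n$, so this formula is expressible by induction.
\end{proof}

\section{Axiomatization}\label{sec.ax}

We axiomatize \Sta\ over all frames, and obtain a system for \Dyn\ from it.

\subsection{Proof systems and soundness}

\begin{definition}[Proof systems \SSta\ and \SDyn]
The system \SSta\ has the following schemas and rules, in the language \Sta. The first seven are those of $\mathbb{PLKW}$ in \cite{FWD13}. Recall that $\nu,\nu'$ are vacuous.
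\[
\begin{array}{ll}
\mathtt{TAUT}&\text{propositional tautologies}\\
\mathtt{KwCon}&\Kw_i(\chi\to\phi)\land\Kw_i(\neg\chi\to\phi)\to\Kw_i\phi\\
\mathtt{KwDis}&\Kw_i\phi\to\Kw_i(\phi\to\psi)\lor\Kw_i(\neg\phi\to\chi)\\
\mathtt{Kw}{\lra}&\Kw_i\phi\lra\Kw_i\neg\phi\\
\mathtt{MP}&\phi,\ \phi\to\psi\ /\ \psi\\
\mathtt{NECKw}&\phi\ /\ \Kw_i\phi\\
\mathtt{REKw}&\phi\lra\psi\ /\ \Kw_i\phi\lra\Kw_i\psi\\[4pt]
\mathtt{DISTK}&\K_i(\nu\to\nu')\to(\K_i\nu\to\K_i\nu')\\
\mathtt{KKw}&\K_i\nu\to\Kw_i\nu\\
\mathtt{KDis1}&\Kw_i\phi\to\K_i(\phi\lor\nu)\lor\Kw_i(\neg\phi\lor\chi)\\
\mathtt{KDis2}&\Kw_i\phi\to\K_i(\phi\lor\nu)\lor\K_i(\neg\phi\lor\nu')\\
\mathtt{NECK}&\nu\ /\ \K_i\nu
\end{array}
\]
The system \SDyn\ is formulated in \Dyn, with $\K_i\nu$ read as an abbreviation of $[\F,r]\Kw_i\nu$. It has all of the above, the six schemas of Proposition~\ref{prop.red}, and the rule
\[ \mathtt{REA}\qquad\phi\lra\psi\ /\ [\A,e]\phi\lra[\A,e]\psi. \]
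\end{definition}

\begin{proposition}
Both systems are sound with respect to the class of all frames.
\end{proposition}
\begin{proof}
The schemas of $\mathbb{PLKW}$ are valid by \cite{FWD13}. The schemas $\mathtt{KDis1}$ and $\mathtt{KDis2}$ are valid because $\Kw_i\phi$ gives $\K_i\phi$ or $\K_i\neg\phi$. The other static schemas are clearly valid, and all rules preserve validity. For \SDyn, use also Lemma~\ref{lem.fork} and Proposition~\ref{prop.red}.
\end{proof}

By the usual derivations, $\K_i$ is monotone and closed under conjunction on vacuous formulas. We also need the schema $\Kw_i\phi\land\Kw_i\psi\to\Kw_i(\phi\land\psi)$, which is derived from the principles of $\mathbb{PLKW}$ in \cite[Appendix A]{FWD13}.

\subsection{Completeness}

We adapt the canonical relation of Kuhn \cite{Kuh95}, which uses the first of the two kinds of tests below. The second kind supplies successors to some worlds at which the agent knows whether $\phi$ for every $\phi$.

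\begin{definition}[Canonical model]
The \emph{$i$-tests} of $\phi\in\Sta$ are the formulas $\Kw_i(\phi\lor\chi)$ and $\K_i(\phi\lor\nu)$, for $\chi,\nu\in\Sta$ with $\nu$ vacuous. The worlds of $\M^c$ are the maximal \SSta-consistent sets, and $p$ is true at $s$ iff $p\in s$. Let $\lambda_i(s)$ be the set of formulas all of whose $i$-tests are in $s$. Put $s\to^c_it$ iff $\lambda_i(s)\subseteq t$.
\end{definition}

\begin{lemma}\label{lem.lambda}
For every world $s$ of $\M^c$:
\begin{enumerate}
\item $\lambda_i(s)$ contains the theorems and is closed under provable consequence and conjunction;
\item $\K_i\nu\in s$ iff $\nu\in\lambda_i(s)$;
\item $\Kw_i\phi\in s$ iff $\phi\in\lambda_i(s)$ or $\neg\phi\in\lambda_i(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The tests of a theorem are theorems, by $\mathtt{NECKw}$ and $\mathtt{NECK}$. Suppose $\vdash\phi\to\phi'$. Then $\phi'\lor\chi$ is provably equivalent to $\phi\lor(\phi'\lor\chi)$, and $\phi'\lor\chi$ is vacuous if $\chi$ is. So every test of $\phi'$ is provably equivalent to a test of $\phi$. Finally, $(\phi\land\phi')\lor\chi$ is equivalent to $(\phi\lor\chi)\land(\phi'\lor\chi)$, and both modalities are closed under conjunction.

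2. If $\K_i\nu\in s$, then $\K_i(\nu\lor\chi)\in s$ for every $\chi$, by monotonicity. By $\mathtt{KKw}$, also $\Kw_i(\nu\lor\chi)\in s$. For the converse, use the test $\K_i(\nu\lor\nu)$.

3. From right to left, use the tests with $\chi=\bot$, together with $\mathtt{Kw}{\lra}$. For the other direction, it suffices to show $\vdash\Kw_i\phi\to\mu\lor\mu'$ whenever $\mu$ is a test of $\phi$ and $\mu'$ is a test of $\neg\phi$. Up to $\mathtt{REKw}$, this is $\mathtt{KwDis}$ if both tests begin with $\Kw_i$, and $\mathtt{KDis2}$ if both begin with $\K_i$. The two mixed cases are $\mathtt{KDis1}$ for $\phi$ and, using $\mathtt{Kw}{\lra}$, for $\neg\phi$.
\end{proof}

\begin{lemma}[Truth Lemma]
For all $\phi\in\Sta$: $\M^c,s\vDash\phi$ iff $\phi\in s$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.lambda}(1) and Lindenbaum's Lemma, a formula is in $\lambda_i(s)$ iff it belongs to every $i$-successor of $s$. Items 2 and 3 of that lemma now give the two modal steps of an induction on $\phi$.
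\end{proof}

\begin{theorem}[Completeness]\label{thm.comp}
\SSta\ and \SDyn\ are complete with respect to the class of all frames.
\end{theorem}
\begin{proof}
For \SSta\ this follows from the Truth Lemma. Through the abbreviation $\K_i\nu$, we regard \Sta\ as part of \Dyn, and \SSta\ as part of \SDyn. The translation in Theorem~\ref{thm.main} uses only the schemas of Proposition~\ref{prop.red} and replacement of equivalents. It never replaces a formula inside an action model, so all replacements are justified by $\mathtt{TAUT}$, $\mathtt{MP}$, $\mathtt{REKw}$ and $\mathtt{REA}$. Thus every $\phi\in\Dyn$ is provably equivalent to some $\phi'\in\Sta$. If $\phi$ is valid, then $\phi'$ is valid and hence derivable, and so $\phi$ is derivable.
\end{proof}

\section{Axiomatization: extensions}\label{sec.ext}

The canonical model also serves for introspective agents. In the following schemas, $\mu$ ranges over the \Sta\ formulas whose main operator is $\Kw_i$ or $\K_i$. Such formulas are vacuous, so positive introspection takes its familiar form.
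\[
\begin{array}{ll}
\mathtt{4}^+&\mu\to\K_i\mu\\
\mathtt{5}^+&\neg\mu\to\Kw_i(\neg\mu\lor\chi)\land\K_i(\neg\mu\lor\nu)
\end{array}
\]

\begin{theorem}\label{thm.ext}
Each system below is sound and complete for \Sta\ with respect to each frame class listed beside it.
\[
\begin{array}{|l|l|}
\hline
\text{\rm System}&\text{\rm Frames}\\
\hline
\SSta&\mathcal K,\ \mathcal D\\
\SSta+\mathtt{4}^+&4\\
\SSta+\mathtt{5}^+&5\\
\SSta+\mathtt{4}^++\mathtt{5}^+&45,\ \mathcal D45\\
\hline
\end{array}
\]
\end{theorem}
\begin{proof}
Each $\mu$ is equivalent to a disjunction of formulas $\K_i\psi$. So $\mu\to\K_i\mu$ is valid on transitive frames, and $\neg\mu\to\K_i\neg\mu$ is valid on Euclidean frames. This gives soundness.

For completeness, build $\M^c$ for the extended system, and let $s\to_i^ct$. With $\mathtt{4}^+$, every $i$-test in $s$ is in $\lambda_i(s)$ by Lemma~\ref{lem.lambda}(2), and hence in $t$. So $\lambda_i(s)\subseteq\lambda_i(t)$, which gives transitivity. With $\mathtt{5}^+$, if an $i$-test $\mu$ is not in $s$, then $\neg\mu\in\lambda_i(s)$, and hence $\mu\notin t$. So $\lambda_i(t)\subseteq\lambda_i(s)$, which gives Euclidicity.

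For the serial classes, add a new world $o$ with a loop for every agent. Add an arrow $s\to_io$ whenever $s$ has no $i$-successor. By Lemma~\ref{lem.trace}(2), $o$ satisfies every vacuous formula of \Sta. So such an $s$ still satisfies all $\Kw_i\phi$ and $\K_i\nu$. By induction, truth of \Sta\ formulas at the old worlds is unchanged. In a Euclidean model, a world without $i$-successors has no $i$-predecessors. Hence the construction turns a $45$-model into a $\mathcal D45$-model.
\end{proof}

The translation of Theorem~\ref{thm.main} is correct on all models. So a formula of \Dyn\ is valid on one of these classes iff its translation is derivable in the corresponding system.

\section{Actions that can be eliminated}\label{sec.red}

In this section $\A$ has preconditions in \PLKw, and equivalence is taken over all models. We determine when $\A$ behaves as public announcements do.

\begin{definition}
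$\A$ is \emph{eliminable} if $[\A,e]\phi$ has an equivalent in \PLKw\ for every event $e$ and every $\phi\in\PLKw$. An event $e$ is \emph{$i$-open} if $\pre(e)\land\K_i\bot$ is satisfiable. Events $f$ and $g$ are \emph{interchangeable} if $(t,f)$ and $(t,g)$ are bisimilar in $\M\otimes\A$, for all $\M,t$ such that both exist.
\end{definition}

\begin{lemma}\label{lem.inter}
Events $f$ and $g$ are interchangeable iff $(t,f)$ and $(t,g)$ agree on \PLKw\ for all $\M,t$ such that both exist. This property is decidable.
\end{lemma}
\begin{proof}
For events $h,h'$, put $D^0_{h,h'}=\bot$ and $D^{k+1}_{h,h'}=\delta^k(h,h')\lor\delta^k(h',h)$, where
\[ \delta^k(h,h')=\bigvee_{j\in\Ag}\ \bigvee_{h\to_jx}\hK_j\Big(\pre(x)\land\bigwedge_{h'\to_jy}(\pre(y)\to D^k_{x,y})\Big). \]
Each $D^k_{h,h'}$ implies $D^{k+1}_{h,h'}$. Consider the condition
\[ \text{no formula }\pre(f)\land\pre(g)\land D^k_{f,g}\text{ is satisfiable.}\tag{$*$} \]

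Assume $(*)$. In $\M\otimes\A$, relate $(v,h)$ to $(v,h')$ if $v$ satisfies no $D^k_{h,h'}$. Take such a pair, and let $(v,h)\to_j(w,x)$. For each $k$, some $j$-successor $y$ of $h'$ is executable at $w$ and has $w\nvDash D^k_{x,y}$. There are finitely many events, so one $y$ works for all $k$. The relation is symmetric, so it is a bisimulation. Hence $f$ and $g$ are interchangeable. This in turn implies agreement on \PLKw.

Now suppose that $(*)$ fails at $\M,t$. Fix a verification of $D^k_{f,g}$ at $t$, choosing one witness for each diamond used. Give each of the finitely many witnesses $w$ its own variable $n_w$, which does not occur in $\A$, and make it true only at $w$.

By induction on $l$, whenever the verification uses $D^l_{h,h'}$ at $v$, some \EL\ formula is true at $(v,h)$ and false at $(v,h')$. Indeed, suppose that it uses the disjunct of $\delta^{l-1}(h,h')$ for $j$ and $x$, with witness $w$. For each $j$-successor $y$ of $h'$ that is executable at $w$, take $\alpha_y$ true at $(w,x)$ and false at $(w,y)$. Then $\hK_j(n_w\land\bigwedge_y\alpha_y)$ is as required. If the verification uses $\delta^{l-1}(h',h)$, exchange the roles and negate. So some $\alpha\in\EL$ separates $(t,f)$ from $(t,g)$.

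Let $q$ occur neither in $\alpha$ nor in $\A$. Form $\M^2$ by splitting each world into two copies that differ only on $q$, with arrows inherited from the originals. In $\M^2\otimes\A$, the formula $\alpha$ still separates $(t',f)$ from $(t',g)$, for a copy $t'$ of $t$. In this model, every world with a $j$-successor satisfies $\neg\Kw_jq$. So we may replace each $\K_j$ in $\alpha$ by $\K_j^{\neg\Kw_jq}$, and we obtain a separating formula in \PLKw.

Thus both properties in the lemma are equivalent to $(*)$. The recursion for $D^k$ is positive, and it applies only diamonds and finite conjunctions and disjunctions to the unknowns. So the unions over $k$ of the truth sets form its least fixed point. They are therefore effectively definable in the modal $\mu$-calculus, where satisfiability is decidable \cite{SE89}.
\end{proof}

\begin{theorem}\label{thm.elim}
Let $\A$ have preconditions in \PLKw. The following are equivalent, and it is decidable whether they hold.
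\begin{enumerate}
\item $\A$ is eliminable.
\item For all $i$, any two $i$-successors of an $i$-open event are interchangeable.
\item For all $e$, $i$ and $\phi\in\PLKw$, with $X=[\A,e]_i\phi$ and $Y=[\A,e]_i\neg\phi$, the formula
\[ [\A,e]\Kw_i\phi\lra\Big(\pre(e)\to(\Kw_iX\lor\Kw_iY)\land\bigwedge_{\theta\in\Sigma}\K_i^\theta(X\lor Y)\Big) \]
is valid, where $\Sigma=\{\neg\Kw_i\chi\mid\Kw_i\chi\text{ is a subformula of }\pre(e)\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
$1\Rightarrow2$. Let $\N,x\vDash\pre(e)\land\K_i\bot$. Let $f,g$ be $i$-successors of $e$ that are executable at $\M,t$. To the disjoint union of $\N$ and $\M$, add a world $s$ with the valuation and the outgoing arrows of $x$, and with $t$ as its only $i$-successor. Then $s$ and $x$ agree on \PLKw. For every $\phi\in\PLKw$, the world $x$ satisfies $\pre(e)\land[\A,e]\Kw_i\phi$. By eliminability, so does $s$. Hence $(t,f)$ and $(t,g)$ agree on $\phi$, and Lemma~\ref{lem.inter} applies.

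$2\Rightarrow3$. Let $s\vDash\pre(e)$. In view of $\mathtt{AKw}$, we have to show that $\K_i(X\lor Y)$ and $\bigwedge_{\theta\in\Sigma}\K_i^\theta(X\lor Y)$ agree at $s$. This is clear if a member of $\Sigma$ holds at $s$. Otherwise the conjunction is true. Add a new copy of $s$, with the same outgoing arrows except that it has no $i$-arrows. It agrees with $s$ on all subformulas of $\pre(e)$, so $e$ is $i$-open. By item 2, $X\lor Y$ is then valid, and so $s\vDash\K_i(X\lor Y)$.

$3\Rightarrow1$. Use induction on $\phi$, for all events at once, as in Theorem~\ref{thm.main}. For $\theta\in\Sigma$, the operator $\K_i^\theta$ is defined with $\Kw_i$ alone.

Finally, item 2 is decidable by Lemma~\ref{lem.inter} and the decidability of \EL.
\end{proof}

So if an action model can be eliminated by any means, then the one schema in item 3 does it. For Boolean preconditions, $\Sigma$ is empty and the criterion becomes more concrete. Call an action model \emph{deterministic} if distinct $i$-successors of an event are never executable at the same world. Call two pointed action models \emph{equivalent} if they are executable at the same pointed models and give bisimilar results there.

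\begin{corollary}\label{cor.det}
An action model $\A$ with Boolean preconditions is eliminable iff every $(\A,e)$ is equivalent to a pointed deterministic action model with Boolean preconditions.
\end{corollary}
\begin{proof}
A deterministic action model trivially satisfies item 2 of Theorem~\ref{thm.elim}. This gives one direction.

Let $\A$ be eliminable, and order its events linearly. Define $\A'$ by keeping the events of $\A$ with their preconditions, and adding an event $(e,i,f)$ for every arrow $e\to_if$. The precondition of this event says that $f$ is the least executable $i$-successor of $e$. Put $\pi(e)=e$ and $\pi(e,i,f)=f$. The $j$-successors of an event $x$ of $\A'$ are the triples $(\pi(x),j,g)$. Clearly $\A'$ is deterministic.

Let $(v,x)$ be a world of $\M\otimes\A'$. Then $(v,\pi(x))$ exists in $\M\otimes\A$. The event $\pi(x)$ is $j$-open for all $j$, because its precondition is Boolean and satisfiable. Every $j$-successor of $(v,x)$ projects to a $j$-successor of $(v,\pi(x))$. Conversely, by interchangeability, every $j$-successor of $(v,\pi(x))$ is bisimilar to such a projection. So we get a bisimulation by relating $(v,x)$ to the worlds bisimilar to $(v,\pi(x))$. Hence $(\A',e)$ is equivalent to $(\A,e)$.
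\end{proof}

Public announcements, fully private announcements, and an agent's being seen to learn whether $\phi$ are all deterministic. They are therefore eliminable when their preconditions are in \PLKw. The action $\mathsf{Peek}$ is not eliminable: for one and the same world, Bill considers two events possible that leave Anne with different information.

\section{Comparison with the literature}\label{sec.lit}

Static knowing whether logic is also known as noncontingency logic. Its axiomatization without reflexivity goes back to Humberstone \cite{Hum95}, Kuhn \cite{Kuh95} and Zolin \cite{Zol99}. Our completeness proof builds on Kuhn's construction, and $\mathtt{5}^+$ follows the pattern of the axiom $\mathtt{Kw5}$ in \cite{FWD13}. Fan, Wang and van Ditmarsch \cite{FWD14} characterize \PLKw\ by a bisimulation that compares successors only where the agent herself is ignorant of something. Theorem~\ref{thm.vb} is the counterpart for \Dyn. Here it is enough that someone's ignorance of a fact can be reached through the agent's relation.

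The closest work on dynamics is \cite[Section 6]{FWD13} and its journal version \cite{FWD15}; see also the survey \cite{Wan16}. Our results agree with the treatment of public announcements in \cite{FWD13}. As we recall it, the journal version also proposes to eliminate action models, by a schema of the form
\[ [\A,e]\Kw_i\phi\lra\Big(\pre(e)\to\bigwedge_{e\to_if}(\Kw_i[\A,f]\phi\lor\Kw_i[\A,f]\neg\phi)\Big). \]
We have not checked this against the printed text, and none of our proofs depends on it. The displayed schema is not valid. For $\mathsf{Peek}$, with $i=b$ and $\phi=\Kw_ap$, its left-hand side fails at $(\M_3,s)$, while its right-hand side holds at every world with one $b$-successor. By Proposition~\ref{prop.strict}, no other reduction of all action models to \PLKw\ is correct over $\mathcal K$, or over $\mathcal D45$ with two or more agents.

That private actions can add more than public ones is known in the presence of common knowledge \cite{BMS22}. Van Benthem, van Eijck and Kooi \cite{BEK06} obtain reduction axioms in that setting by passing to propositional dynamic logic. In our setting the language has no iteration, and the whole increase takes place inside basic modal logic. Languages generated by finitely many modal connectives are surveyed in \cite{BCGM26}; by Theorem~\ref{thm.nofinite}, closure under action models leads out of that family.

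Interchangeability is a variant of equivalence of action models, which has been studied through action emulation \cite{ERS12,SE13,Li22}. The formulas $D^k$ in Lemma~\ref{lem.inter} follow that idea, and we claim no novelty for the decidability of this notion. What Theorem~\ref{thm.elim} adds is that it governs the existence of reduction axioms for knowing whether.

\section{Conclusions and further research}

For finitely many agents and action models without factual change, we have shown the following.
\begin{itemize}
\item Actions add to \PLKw\ exactly the power to apply $\K_i$ to vacuous formulas. Over all models, the resulting language lies strictly between \PLKw\ and \EL, and it is the fragment of first-order logic invariant under lax bisimulation.
\item Over all models, one action generates this language and no finite set of static connectives does. Over transitive models, actions with equivalence relations generate it.
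\item \SDyn\ is complete over $\mathcal K$, and \Sta\ has complete systems over $\mathcal K$, $\mathcal D$, $4$, $5$, $45$ and $\mathcal D45$.
\item For action models with \PLKw\ preconditions, eliminability over all models is decidable. With Boolean preconditions, it amounts to determinism up to equivalence.
\end{itemize}

The restriction on factual change matters. Suppose that in the fork the event $c$ assigns to $q$ the old value of $\phi$, and that $d$ makes $q$ true. Then $[\F,r]\Kw_iq$ expresses $\K_i\phi$ for arbitrary $\phi$, so all of \EL\ is recovered.

\medskip
\noindent Some questions remain.
\begin{itemize}
\item We have not axiomatized \Sta\ over symmetric frames, or over serial transitive frames with several agents.
\item Theorem~\ref{thm.elim} concerns all models. Which action models are eliminable over $\mathcal D45$? The new world used in our proof need not respect introspection.
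\item Between \PLKw\ and \Dyn\ lie the languages generated by particular families of actions, such as partly observed calls in gossip protocols. Which of these have a finite static basis?
\end{itemize}

\end{document}
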